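# Satisfiability and Quantifier-Free Entailment for Stratified Nested Heap Lists Are Decidable and $\mathbf F_{\varepsilon_0}$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many memory allocators are hierarchical: the body of a chunk in a heap list contains further heap lists, whose shape depends on the chunk's header. We study SLAN, a separation logic with pointer arithmetic in which the user defines such predicates. Headers obey arbitrary Presburger constraints, and the parameters of a list stay fixed along it. Nesting may have any depth but is stratified: a body refers only to previously defined predicates. We prove that satisfiability is decidable, and so is entailment when the consequent is a disjunction of quantifier-free symbolic heaps.

The main step extends the Bel'tyukov–Lipshitz theorem. Positive existential arithmetic with addition remains decidable under nested uses of the operator "the number $n$ is a sum of numbers satisfying $\xi$", even when $\xi$ has parameters. We also prove that all these problems are $\mathbf F_{\varepsilon_0}$-hard. Hence none has a decision procedure whose termination is provable in Peano arithmetic.

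## 1 Introduction

*Context.* Verifiers based on separation logic [20] need to decide satisfiability and entailment of symbolic heaps. When addresses can only be tested for equality, entailment is decidable for a large class of user-defined predicates [13]. Very weak arithmetic already makes it undecidable for that class [9].

With pointer arithmetic, decision procedures are known for arrays [3] and for arrays with linked lists [15]. Le [16] decides satisfiability for two classes of inductive predicates. The closest work is that of Su, Wu and Sighireanu [22]. Their logic SLAH has one predicate for *heap lists*: sequences of adjacent chunks, each starting with its own size, where sizes lie between 2 and a symbolic bound. They obtain NP-completeness of satisfiability and coNP-completeness of quantifier-free entailment. Their key observation is that the *summary* of this predicate, the set of its possible total lengths, is Presburger definable.

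*Motivation.* The question raised in [22] is whether pointer arithmetic inside inductive definitions admits decision procedures. The answer given there concerns a single flat list. Allocators commonly divide a segment into pages and each page into blocks, with a block size recorded in the page header. The summary of the outer list then describes an unbounded sum whose terms each satisfy their own nonlinear constraint.

Known decidable arithmetics do not cover such sums. Existential arithmetic with addition and divisibility (EPAD) is decidable [2, 18] and NEXP-complete [17, 1], but a formula contains only a fixed number of divisibilities. Presburger arithmetic with stars [19, 12] has unbounded sums, but the summands may not depend on parameters.

*Contribution.* We introduce SLAN, an extension of SLAH with user-defined, stratified, nested heap lists, and prove the following.

1. Satisfiability of SLAN is decidable (Theorem 1). So is entailment of a disjunction of quantifier-free formulas (Theorem 3).
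2. Both results rest on the decidability of *star arithmetic*, which closes Presburger formulas under $\wedge,\vee,\exists$ and a one-dimensional Kleene star with arbitrary parameters (Theorem 2). Divisibility is the simplest instance of this star.
3. These problems are hard for the class $\mathbf F_{\varepsilon_0}$ of [21] (Theorem 4). This is the level of, for instance, the verification of priority channel systems [11]. Moreover, some SLAN predicate has a summary that is not definable in EPAD (Corollary 1).

We do not prove a matching upper bound.

Our decidability proof ends with a local–global argument that adapts Lipshitz's increasing systems [18], as developed in [17, 7]. Linear divisibility was studied model-theoretically in [8]. The new step extracts a finite increasing system from arbitrarily nested sums in a nonstandard model. The lower bound uses a bounded multiplication gadget like those of [1, 10], and the guess-and-branch simulation familiar from alternation [6]. Its new step shows that further nesting exponentiates the ordinal that measures the length of a verifiable computation.

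*Organization.* Section 2 gives an example and an overview, and Section 3 defines SLAN. Sections 4 and 5 treat satisfiability and entailment. Section 6 proves the lower bound. The longer proofs are in the appendix.

## 2 Motivating example and overview

The following rules, together with base rules $x=y:\mathtt{emp}$, describe a two-level allocator:

$$
\begin{aligned}
\mathtt{arr}(x,y;v)\Leftarrow{}&\exists \vec w.\ w_1=v:\ x\mapsto\vec w * \mathtt{blk}(x+1,x+w_1)*\mathtt{arr}(x+w_1,y;v),\\
\mathtt{pages}(x,y;\vec p)\Leftarrow{}&\exists z,v,u.\ \theta(z,v,u,\vec p):\ x\mapsto(z,v,u)*\mathtt{arr}(x+1,x+1+u;v)\\
&\quad *\ \mathtt{blk}(x+1+u,x+z)*\mathtt{pages}(x+z,y;\vec p).
\end{aligned}
$$

A page has size $z$. The first $u$ cells of its body are divided into blocks of size $v$, and the rest is unused. The Presburger formula $\theta$ is the allocator's policy on sizes. The summary of $\mathtt{arr}$ is $v\mid y-x$.

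To see the difficulty, take $\theta$ to be $u=L\wedge v\ge g\wedge z=2L+v$, with parameters $L\ge2$ and $g\ge1$. The possible lengths of a list of pages are the sums of numbers $2L+v$ with $v\mid L$ and $v\ge g$. Some such sum is congruent to 1 modulo $L$ exactly when

$$\text{for every prime }\pi\mid L\text{, some allowed }v\text{ is not divisible by }\pi .$$

Thus a satisfiability query can contain a universal quantifier over primes.

Suppose that $L$ is a product of $r$ distinct primes in $[B,2B]$, where $B>2$, and that $L/g$ is the largest of them. Then all $r$ block sizes $L/\pi$ must occur in the heap. So we cannot keep the stack fixed and reduce to a bounded number of chunk sizes.

Our procedure therefore changes the stack. We start from a solution in an arbitrary model of a strong theory of arithmetic. By compactness, the terms of a long sum fall into finitely many kinds, and we keep three representatives of each kind. They need not generate the sum, but at each single prime they can be adjusted to do so. The Chinese remainder theorem combines these adjustments into a new solution in $\mathbb N$. It follows that every unsatisfiable formula is provably unsatisfiable, which gives an algorithm.

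The lower bound uses the same quantifier over primes, with one prime for each branch of a tree to be checked.

## 3 SLAN, a separation logic fragment for nested heap lists

As in [15], a memory cell holds a record of $\kappa\ge1$ numbers. The width $\kappa$ and the predicate definitions are part of the input.

**Definition 1 (SLAN syntax).** Terms, spatial formulas and formulas are given by

$$
\begin{aligned}
t&::=x\mid n\mid t+t,\\
\Sigma&::=\mathtt{emp}\mid t\mapsto(t_1,\dots,t_\kappa)\mid\mathtt{blk}(t,t)\mid P(t,t;\vec t\,)\mid\Sigma*\Sigma,\\
\varphi&::=\exists\vec z.\ \Pi:\Sigma,
\end{aligned}
$$

where $n\in\mathbb N$ and $\Pi$ is any Presburger formula. The predicates form a list $P_1,\dots,P_r$. Each predicate $P$ has the rule $P(x,y;\vec p)\Leftarrow x=y:\mathtt{emp}$ and finitely many rules

$$
P(x,y;\vec p)\Leftarrow\exists\vec w.\ \theta:\ x\mapsto\vec w\ *\ \mathop{\ast}_{i=1}^{j}B_i(x+t_{i-1},x+t_i;\vec u_i)\ *\ P(x+w_1,y;\vec p).\tag{1}
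$$

Here $\vec w=(w_1,\dots,w_\kappa)$, $j\ge1$, $t_0=1$ and $t_j=w_1$. The Presburger formula $\theta$ and the terms $t_i,\vec u_i$ have their free variables among $\vec w,\vec p$. Each $B_i$ is either $\mathtt{blk}$ or a predicate that precedes $P$.

**Definition 2 (SLAN semantics).** A stack $s$ maps variables to $\mathbb N$. A heap $h$ is a finite partial map from $\mathbb N$ to $\mathbb N^\kappa$. The atom $t\mapsto\vec u$ describes the single cell $s(t)$ with content $s(\vec u)$. The atom $\mathtt{blk}(t,t')$ holds if $s(t)\le s(t')$ and $\operatorname{dom}h=[s(t),s(t'))$. The connectives have their usual meaning, and predicates denote the least relations closed under their rules.

Every atom $a$ occupies an interval $[\mathtt{start}(a),\mathtt{end}(a))$. This is $[t,t+1)$ for $t\mapsto\vec u$, and is given by the first two arguments otherwise.

A model of a predicate atom is a sequence of adjacent *chunks*, each consisting of the header and body of one rule (1). Lists can therefore be concatenated, split at chunk boundaries, and translated to other addresses.

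The heap-list predicate of SLAH is the case $\kappa=j=1$, $B_1=\mathtt{blk}$ and $\theta\equiv 2\le w_1\le v$. The nonempty blocks of SLAH are obtained by adding $t<t'$ to the pure part.

## 4 Satisfiability problem of SLAN

**Theorem 1.** *Satisfiability of SLAN formulas is decidable.*

We first translate formulas into an arithmetic with unbounded sums, and then decide that arithmetic.

### 4.1 Summaries in star arithmetic

**Definition 3 (Star arithmetic).** *Star formulas* are given by

$$\xi::=\theta\mid\xi\wedge\xi\mid\xi\vee\xi\mid\exists x.\,\xi\mid n\in\langle x:\xi\rangle,$$

where $\theta$ is a Presburger formula, $n$ is a variable, and all variables range over $\mathbb N$. The last construct binds $x$. It says that $n$ is a finite, possibly empty, sum of numbers $x$ that satisfy $\xi$. The formula $\xi$ may have other free variables, including variables bound by an enclosing star or quantifier.

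For example, $n\in\langle x:x=v\rangle$ says that $v\mid n$.

**Lemma 1 (Summary of predicate atoms).** *For each predicate $P$ one can compute a star formula $\mathtt{Len}_P(n;\vec p)$ that holds exactly when $P(x,x+n;\vec p)$ has a model.*

*Proof.* Put $\mathtt{Len}_{\mathtt{blk}}\triangleq\top$, and let $\mathtt{Len}_P(n;\vec p)$ be

$$
n\in\Big\langle w_1:\bigvee_{\text{rules (1) of }P}\exists w_2,\dots,w_\kappa.\ \theta\wedge\bigwedge_i\exists n_i.\,\big(t_{i-1}+n_i=t_i\wedge\mathtt{Len}_{B_i}(n_i;\vec u_i)\big)\Big\rangle .
$$

By induction along $P_1,\dots,P_r$, the inner formula defines the possible chunk sizes. The chunks of a list can be chosen independently of each other. ∎

Let $\mathtt{Abs}(\varphi)$ be the conjunction of the following:

- the pure part of $\varphi$;
- for each block or predicate atom $B(t,t';\vec u)$, the formula $\exists n.\ t+n=t'\wedge\mathtt{Len}_B(n;\vec u)$;
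- the Presburger formula saying that the intervals of the atoms are pairwise disjoint.

Then $\varphi$ and $\mathtt{Abs}(\varphi)$ are equisatisfiable. So Theorem 1 follows from the next result.

### 4.2 Deciding star arithmetic

**Theorem 2.** *Satisfiability of star formulas is decidable.*

Over $\mathbb N$, each Presburger formula is effectively equivalent to a positive existential combination of linear equations. We therefore assume that all atoms are linear equations with integer coefficients. Using coded sequences, we regard star formulas as first-order formulas of arithmetic.

Write $v_\pi$ for the $\pi$-adic valuation, with $v_\pi(0)=\infty$. The structure $(\mathbb N,0,1,+,\{(x,y):v_\pi(x)\le v_\pi(y)\})$ is recognized by finite automata in base $\pi$. Its theory is therefore decidable, uniformly in the prime $\pi$ [4]. Let $T$ consist of Peano arithmetic and the true sentences of all these structures. Then $T$ is true and recursively axiomatized.

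Elements of $\mathbb N$ are called *standard*. For a model $M$ of $T$, let $M^\pm$ be the ring obtained by adding negatives. Write $u\ll u'$ if $ku<u'$ for all standard $k$. An *$M$-equation* is a linear equation with standard integer coefficients and constant term in $M^\pm$.

A *system* consists of finitely many variables, linear equations over $\mathbb Z$, and *cone constraints* $n\in\langle A\rangle$. Here $A$ is a nonempty finite set of variables. The constraint says that $n$ is a linear combination of their values with coefficients in $\mathbb N$.

**Definition 4 (Variant).** Let $N$ be an elementary extension of $M$, let $a$ assign elements of $N$ to the variables of a system, and let $\pi$ be a prime of $N$, standard or not. An assignment $b$ in $N$ is a *$\pi$-variant of $a$ over $M$* if

1. $b$ satisfies every $M$-equation that $a$ satisfies;
2. $b(z)>0$ whenever $a(z)>0$;
3. $\min_{x\in A}v_\pi(b(x))\le v_\pi(b(n))$ for every cone constraint $n\in\langle A\rangle$.

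The integer linear forms $\ell$ with $\ell(a)\in M^\pm$ form a finitely generated group. Hence, for fixed $a$, being a $\pi$-variant is expressed by one formula in $\pi$ and $b$ *with parameters in $M$ only*.

**Definition 5 (Certificate).** Let $p$ assign elements of $M$ to finitely many variables, including the free variables of $\xi$. A *certificate for $(\xi,p)$ over $M$* consists of a system $\mathcal S$, an elementary extension $N$ of $M$, and an assignment $a\supseteq p$ in $N$ to the variables of $\mathcal S$, such that:

- **(C1)** Every solution of $\mathcal S$ in $\mathbb N$ satisfies $\xi$.
- **(C2)** The assignment $a$ satisfies the equations of $\mathcal S$. For every cone constraint $n\in\langle A\rangle$ and every $x\in A$, we have $0<a(x)\ll a(n)$.
- **(C3)** For every prime $\pi$ of $N$ and every set $F$ of at most two variables, some $\pi$-variant of $a$ over $M$ agrees with $a$ on $F$.

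The assignment $a$ need not satisfy the cone constraints. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *If $p$ satisfies $\xi$ in a model $M$ of $T$, then $(\xi,p)$ has a certificate over $M$.*

**Lemma 3.** *The system of any certificate has a solution in $\mathbb N$.*

*Proof of Theorem 2.* By the two lemmas and (C1), a formula satisfiable in some model of $T$ is satisfiable in $\mathbb N$. By the completeness theorem, $T$ proves the unsatisfiability of every formula that is unsatisfiable in $\mathbb N$. Since $T$ is true, it proves this of no other formula. On the other hand, a satisfiable formula has a finite witness, obtained by writing out all the sums. Search for a proof and for a witness in parallel. ∎

The restriction to sums of single numbers matters. With sums of pairs, the statement "$(k,n)$ is a sum of copies of $(1,v)$" would define $n=kv$, and satisfiability would be undecidable. For the same reason, SLAN cannot be extended with a parameter that counts chunks.

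## 5 Entailment problem of SLAN

**Theorem 3.** *Given SLAN formulas $\varphi,\psi_1,\dots,\psi_k$, with the $\psi_i$ quantifier-free, it is decidable whether $\varphi\models\psi_1\vee\dots\vee\psi_k$.*

We rename and drop the quantifiers of $\varphi$, and reduce to Theorem 1. First we show that the failure of a consequent is witnessed at boundedly many addresses. Then we unfold the antecedent at those addresses.

### 5.1 Witnesses of failure

Fix a heap $h$. Write $x\to x+h(x)_1$ for $x\in\operatorname{dom}h$, and let $\to^*$ be the reflexive transitive closure. Put $\mathtt{Bad}_{\mathtt{blk}}(x,y)\triangleq x>y$, and let $\mathtt{Bad}_P(x,y;\vec p)$ be

$$
\begin{aligned}
x>y\ \vee\ \exists z,\vec w.\ &x\to^*z\ \wedge\ z<y\ \wedge\ h(z)=\vec w\\
&\wedge\Big(z+w_1>y\ \vee\bigwedge_{\text{rules (1) of }P}\big(\neg\theta\vee\bigvee_i\mathtt{Bad}_{B_i}(z+t_{i-1},z+t_i;\vec u_i)\big)\Big).
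\end{aligned}
$$

**Lemma 4.** *Suppose that $[x,y)\subseteq\operatorname{dom}h$. Then $\mathtt{Bad}_B(x,y;\vec p)$ holds if and only if the restriction of $h$ to $[x,y)$ is not a model of $B(x,y;\vec p)$.*

*Proof.* We use induction along the predicates. The cases $B=\mathtt{blk}$ and $x>y$ are clear.

Let $z\in[x,y)$, $h(z)=\vec w$ and $z+w_1\le y$. The conjunct belonging to a rule holds exactly when $[z,z+w_1)$ is not a chunk for that rule. Indeed, if some $t_{i-1}>t_i$, both statements are true. Otherwise all the body intervals lie in $\operatorname{dom}h$, and the induction hypothesis applies.

If the restriction is a model, the addresses $z<y$ with $x\to^*z$ are its chunk starts, so $\mathtt{Bad}_B$ fails. Conversely, if $\mathtt{Bad}_B$ fails, following $\to$ from $x$ passes through correct chunks and arrives exactly at $y$. ∎

A model of $\varphi$ falsifies $\psi_i$ exactly when one of the following holds:

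- the pure part of $\psi_i$ is false;
- the intervals of its atoms do not partition the union of the intervals of the atoms of $\varphi$;
- for one of its atoms $t\mapsto\vec u$, we have $h(t)=\vec w$ with $\vec w\ne\vec u$;
- one of its other atoms satisfies the corresponding formula $\mathtt{Bad}$.

The first two conditions are Presburger formulas. Take the conjunction over $i$, turn the witnesses into fresh variables, and distribute. This gives finitely many *patterns* $\chi$, and the entailment fails exactly when some model of $\varphi$ satisfies a pattern. A pattern is a conjunction of a Presburger formula, atoms $h(z)=\vec w$, and atoms $x\to^*z$. Each atom $x\to^*z$ is accompanied by an atom $h(z)=\vec w$.

### 5.2 Unfolding the antecedent

A *refinement step* is one of the following replacements, with $z,\vec w$ fresh:

- Replace $\mathtt{blk}(x,y)$ by $\mathtt{blk}(x,z)*z\mapsto\vec w*\mathtt{blk}(z+1,y)$.
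- Replace $P(x,y;\vec p)$ by the separating conjunction of $P(x,z;\vec p)$ and the spatial part of a rule (1) for $P(z,y;\vec p)$. Add the guard $\theta$ to the pure part.

Every refinement $\varphi'$ of $\varphi$ entails $\varphi$. Its *edges* are the pairs $(t,t+u_1)$ for its atoms $t\mapsto\vec u$, and the pairs $(t,t')$ for its predicate atoms $P(t,t';\vec u)$.

We turn a pattern $\chi$ into a Presburger formula $\chi[\varphi']$ as follows. Replace $h(z)=\vec w$ by the disjunction of $z=t\wedge\vec w=\vec u$ over the atoms $t\mapsto\vec u$ of $\varphi'$. Replace $x\to^*z$ by the statement that a possibly empty chain of distinct edges leads from $x$ to $z$.

Let $\Gamma_\chi$ consist of the address terms in the atoms $h(z)=\vec w$ and $x\to^*z$ of $\chi$, together with the terms $t+u_1$ for the atoms $t\mapsto\vec u$ of $\varphi$. Recall that $r$ is the number of predicates.

**Lemma 5.** *The entailment fails if and only if, for some pattern $\chi$ and some $\varphi'$ obtained from $\varphi$ by at most $(r+1)|\Gamma_\chi|$ refinement steps, $\varphi'$ is satisfiable together with $\chi[\varphi']$.*

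The proof is in Appendix C. The lemma gives finitely many satisfiability queries, which proves Theorem 3.

## 6 Lower bound for both problems

We use the conventions of [21] for ordinals below $\varepsilon_0$. For ordinals in Cantor normal form and limit $\lambda$, put

$$(\beta+1)[n]=\beta,\qquad(\delta+\omega^{\beta+1})[n]=\delta+\omega^\beta(n+1),\qquad(\delta+\omega^\lambda)[n]=\delta+\omega^{\lambda[n]}.$$

The Hardy functions are defined by $H_0(n)=n$, $H_{\beta+1}(n)=H_\beta(n+1)$ and $H_\lambda(n)=H_{\lambda[n]}(n)$. They are increasing. With $\omega_0=\omega$ and $\omega_{d+1}=\omega^{\omega_d}$, we have $F_{\varepsilon_0}(n)=H_{\omega_{n+1}}(n)$.

**Theorem 4.** *Every language decidable in deterministic time $F_{\varepsilon_0}(n)$ reduces in elementary time to each of the problems of Theorems 1–3. Hence these problems are $\mathbf F_{\varepsilon_0}$-hard, and none has a decision procedure whose termination is provable in Peano arithmetic.*

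### 6.1 Quantifying over primes

*C-formulas* are built from Presburger formulas and divisibilities using $\wedge,\vee,\exists$ and the construct $\mathrm{Cop}(q;\,x.\,\xi)$. This construct means:

> $q\ge2$, and for every prime $\pi\mid q$ there is an $x$ that satisfies $\xi$ and is not divisible by $\pi$.

**Lemma 6.** *From a C-formula $\xi(\vec p)$ one can compute, in elementary time, predicates and a SLAN formula that has a model for exactly those $\vec p$ that satisfy $\xi$.*

*Proof.* We bring $\xi$ into the form $\exists\vec z.\ \Pi\wedge\bigwedge_i\mathtt{Len}_{Q_i}(n_i;\vec u_i)$, with the $n_i$ among $\vec z$. It then suffices to place lists of lengths $n_i$ side by side.

Divisibility is $\mathtt{Len}_{\mathtt{arr}}$. Conjunction and $\exists$ are immediate. For a disjunction, keep the lists of both sides. Let the pure part say that the pure part of one side holds and that all lengths of the other side are 0.

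For $\mathrm{Cop}(q;x.\xi)$, with $\xi$ in the form above, define a new predicate $P$ with parameters $q,\vec p$. Its header stores $w_1,x,u,\vec z$, and its guard is $\Pi\wedge w_1=x+2u$. Its body consists of the lists $Q_i$, then an $\mathtt{arr}$ of length $u$ with block size $q$, then a block. Enlarging $\kappa$ does not affect earlier summaries.

Since $u$ can be any large multiple of $q$, the chunk sizes modulo $q$ are exactly the residues of the $x$ that satisfy $\xi$. Some sum of these residues is 1 modulo $q$ exactly when no prime factor of $q$ divides them all. So the required formula is

$$q\ge2\wedge\exists n,n'.\ n=n'+1\wedge\mathtt{Len}_{\mathtt{arr}}(n';q)\wedge\mathtt{Len}_P(n;q,\vec p).\qquad∎$$

### 6.2 Rulers

Put $K_i=2^{2^i}$. A *ruler with clock $n\ge1$* is a triple $(K,m,Z)$ with

$$K=K_{n+1},\qquad m>2K+1,\qquad Z=Km .$$

Its *scale* is $m$, and its *index set* is $I=\{K_0,\dots,K_n\}$. The first index is 2, the successor of an index $k$ is $k^2$, and the last index satisfies $k^2=K$.

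A *code* $c=(C,\mu)$ represents a table of $\ell$-tuples by Gödel's $\beta$-function:

$$c[k]=\big(C\bmod(1+(\ell k+i)\mu)\big)_{1\le i\le\ell}\qquad(k\le K).$$

Every table has a code: take a large multiple $\mu$ of $(\ell K+\ell)!$ and apply the Chinese remainder theorem.

**Lemma 7.** *There are C-formulas with extra arguments $K,m,Z$ that, whenever $(K,m,Z)$ is a ruler, express:*

- *(a) $k\in I$;*
- *(b) $k\le K\wedge g\le m\wedge y=kg$;*
- *(c) $\forall k\in I.\ \xi(k)$, for any given C-formula $\xi$;*
- *(d) $k\le K\wedge\mu\le m\wedge\vec u=c[k]$.*

*Proof.* (a) Use $k\ge2\wedge k\mid K\wedge k+1\mid K-1$. For $k=2^j$ with $j\ge1$, the order of 2 modulo $k+1$ is $2j$. So the last condition says that $2j\mid2^{n+1}$.

(b) Let $k\le K$ and $m\le m'\le2m$. Then $z=km'$ is equivalent to

$$m'\mid z,\qquad k\le z\le2Z,\qquad m'-1\mid z-k .$$

Indeed, these conditions give $z/m'\le2K<m'-1$ and $z/m'\equiv k\pmod{m'-1}$. Now use $kg=k(m+g)-km$.

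(c) Use $\mathrm{Cop}\big(K-1;\ x.\ \exists k\in I.\ (k+1)x=K-1\wedge\xi(k)\big)$, with the product expressed by (b). The number $K-1$ is the product of the pairwise coprime Fermat numbers $k+1$ for $k\in I$. So a prime factor of $k_0+1$ fails to divide $(K-1)/(k+1)$ exactly when $k=k_0$.

(d) Compute $k\mu$ by (b). A remainder is expressed by a divisibility and an inequality. ∎

On triples that are not rulers, these formulas have no useful meaning. Moreover, no C-formula defines the set of rulers, since by (b) it would then define multiplication. Each ruler must instead be certified by an earlier one.

### 6.3 Verifying long runs

We measure sequences by ordinals, in the manner of [14]. The empty sequence is *$\alpha$-short* for every $\alpha$. A sequence $(n)\sigma$ is $\alpha$-short if $\alpha>0$ and $\sigma$ is $\alpha[n]$-short.

A *state* is a tuple of numbers of some fixed length. It is *ruled* if its first three entries form a ruler.

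Let $R(\mathbf s,\mathbf s')$ be a C-formula on states, possibly with parameters. For a nondecreasing function $f$, an $R$-run $\mathbf s_0,\dots,\mathbf s_L$ is *$f$-spread* if, for every $i<L$, the state $\mathbf s_i$ is ruled and has scale at least $f(z_i)$. Here $z_i$ is the largest entry of $\mathbf s_{i+1},\dots,\mathbf s_L$. The *clock sequence* of the run lists the clocks of $\mathbf s_0,\dots,\mathbf s_{L-1}$.

**Definition 6 (Closure).** A C-formula $R^\circ(\mathbf s,\mathbf s')$ is an *$\alpha$-closure* of $R$ if it satisfies two conditions.

- **(Soundness)** For all parameter values, if $R^\circ(\mathbf s,\mathbf s')$ holds and every state $R$-reachable from $\mathbf s$, including $\mathbf s$, is ruled, then $\mathbf s'$ is $R$-reachable from $\mathbf s$.
- **(Completeness)** For every $\alpha$-short $\sigma$ there is a nondecreasing $f_\sigma$ such that, for all parameter values, $R^\circ(\mathbf s_0,\mathbf s_L)$ holds for every $f_\sigma$-spread run with clock sequence $\sigma$.

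**Lemma 8.** *An $\omega_d$-closure of $R$ can be computed in time elementary in $d$ and the size of $R$.*

The proof is in Appendix D.

*Proof of Theorem 4.* Encode a configuration of a deterministic Turing machine by finitely many numbers, so that the step relation is Presburger definable. Let states consist of $(K,m,Z)$ and a configuration. Let $R$ perform one machine step and require

$$K'=K\cdot K,\qquad m'>2K'+1,\qquad Z'=K\cdot(K\cdot m').$$

The products are expressed by Lemma 7(b) with the triple $(K,m,Z)$.

Every successor of a ruled state with clock $n$ is ruled and has clock $n+1$. Conversely, choosing the scales from last to first, we can lift any finite computation to an $f$-spread run, for any $f$ and any initial clock $n\ge1$.

For $\alpha>0$ we have $H_\alpha(n)\le H_{\alpha[n]}(n+1)$. By induction on $L$, the sequence $(n,\dots,n+L-1)$ is therefore $\alpha$-short whenever $n+L\le H_\alpha(n)$.

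Given an input of length $n\ge1$, simulate the first $n$ steps directly, or until the machine halts. Conjoin an $\omega_d$-closure $R^\circ(\mathbf s,\mathbf s')$ with the following conditions:

- $\mathbf s$ holds the resulting configuration and a ruler with clock $n$;
- $\mathbf s'$ holds an accepting configuration.

These conditions are linear, because the entry $K$ of $\mathbf s$ is a numeral. The formula is satisfiable if the machine accepts within $H_{\omega_d}(n)$ steps, and unsatisfiable if it does not accept.

Taking $d=n+1$ and applying Lemma 6 gives the reduction to SLAN satisfiability. The map $\mathtt{Abs}$ transfers it to star arithmetic. For entailment, apply the reduction to the complement language and ask whether $\varphi\models\bot:\mathtt{emp}$.

Finally, an algorithm whose termination is provable in Peano arithmetic runs in time eventually bounded by some $H_\alpha$ with $\alpha<\varepsilon_0$ [5]. Such an algorithm for one of our problems would contradict the strictness of the fast-growing complexity hierarchy [21]. ∎

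**Corollary 1.** *There is a fixed list of predicates for which satisfiability is not primitive recursive. The summary of at least one of them is not definable in EPAD.*

*Proof.* In the reduction, fix $d=2$ and a machine that decides a language that is not primitive recursive in time $H_{\omega_2}(n)$. Only the linear conditions on $\mathbf s$ depend on the input, so the predicates are fixed. If all their summaries were definable in EPAD, the NEXP bound of [17] would make the language elementary. ∎

## 7 Conclusion

Pointer arithmetic inside inductive definitions remains decidable for all stratified nested heap lists, even when inner lists depend on values read from outer headers. The Presburger summaries of [22] do not extend to this class, and adding divisibility is not enough. What suffices is a local–global principle for nested sums.

Our algorithm is a proof search and comes with no complexity bound. We leave open whether the problems belong to $\mathbf F_{\varepsilon_0}$, and what their exact complexity is at each fixed nesting depth. For practical use, one would want size policies under which lists with two or three levels have small summaries.

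## References

1. I. Barros, M. Cadilhac, G. A. Pérez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167, 2026.
2. A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. J. Soviet Math. 14, 1980.
3. J. Brotherston, N. Gorogiannis, M. Kanovich. Biabduction (and related problems) in array separation logic. CADE 2017.
4. V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and $p$-recognizable sets of integers. Bull. Belg. Math. Soc. 1, 1994.
5. W. Buchholz, S. Wainer. Provably computable functions and the fast growing hierarchy. Contemp. Math. 65, 1987.
6. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28, 1981.
7. R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024.
8. L. van den Dries, A. J. Wilkie. The laws of integer divisibility, and solution sets of linear divisibility conditions. J. Symb. Log. 68, 2003.
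9. M. Echenim, N. Peltier. An undecidability result for separation logic with theory reasoning. Inf. Process. Lett. 182, 2023.
10. S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897, 2026.
11. C. Haase, S. Schmitz, Ph. Schnoebelen. The power of priority channel systems. Log. Methods Comput. Sci. 10(4), 2014.
12. C. Haase, G. Zetzsche. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. LICS 2019.
13. R. Iosif, A. Rogalewicz, J. Šimáček. The tree width of separation logic with recursive definitions. CADE 2013.
14. J. Ketonen, R. Solovay. Rapidly growing Ramsey functions. Ann. of Math. 113, 1981.
15. D. Kimura, M. Tatsuta. Decidability for entailments of symbolic heaps with arrays. Log. Methods Comput. Sci. 17(2), 2021.
16. Q. L. Le. Compositional satisfiability solving in separation logic. VMCAI 2021.
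17. A. Lechner, J. Ouaknine, J. Worrell. On the complexity of linear arithmetic with divisibility. LICS 2015.
18. L. Lipshitz. The Diophantine problem for addition and divisibility. Trans. Amer. Math. Soc. 235, 1978.
19. R. Piskac, V. Kuncak. Linear arithmetic with stars. CAV 2008.
20. J. C. Reynolds. Separation logic: a logic for shared mutable data structures. LICS 2002.
21. S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016.
22. W. Su, Z. Wu, M. Sighireanu. Deciding separation logic with pointer arithmetic and inductive definitions. arXiv:2403.01867, 2024.

## A Proof of Lemma 2

### A.1 Joining certificates

Consider finitely many certificates $(\mathcal S_i,N_i,a_i)$ over $M$ that extend the same assignment $p$. Rename their variables so that they share only those of $p$. The remaining variables are called *private*.

The $N_i$ embed elementarily over $M$ into one model $N$ in such a way that

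$$u_i\in N_i^\pm\ \text{ and }\ \textstyle\sum_iu_i\in M^\pm\quad\Longrightarrow\quad\text{every }u_i\in M^\pm.\tag{2}$$

For two models, take their elementary diagrams, sharing only the constants for $M$. Add $u\ne u'$ for all $u\in N_1\setminus M$ and $u'\in N_2\setminus M$. Any finite part of the diagram of $N_2$ can be satisfied by elements of $M$. So every finite part of this theory is satisfiable in $N_1$. In a model of the theory we have $N_1\cap N_2=M$, which gives (2). For more models, iterate.

The *join* consists of $N$, the union of the $\mathcal S_i$, and the union $a$ of the $a_i$. By (2), an $M$-equation satisfied by $a$ is a sum of $M$-equations satisfied by the $a_i$. Consequently:

$$\text{any choice of }\pi\text{-variants of the }a_i\text{ in }N\text{ combines into a }\pi\text{-variant of }a.\tag{3}$$

Condition (C3) for $a_i$ is a first-order statement about $a_i$ with parameters in $M$, so it remains true in $N$. Hence the join satisfies (C2) and (C3).

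### A.2 The induction

We argue by induction on $\xi$, simultaneously for all $M$ and $p$.

- For an equation, take that equation as the system, with $N=M$ and $a=p$. Then $a$ is its own variant.
- For a disjunction, use a certificate for a true disjunct.
- For $\exists x$, extend $p$ by a witness in $M$.
- For a conjunction, take the join.

It remains to treat $\xi\equiv n\in\langle x:\eta\rangle$. Peano arithmetic proves that coded sequences can be sorted and their zeros removed. So $M$ contains a coded sequence

$$x_1\ge x_2\ge\dots\ge x_\nu>0$$

with sum $p(n)$, all of whose terms satisfy $\eta$.

If $\nu$ is standard, join certificates for the $\nu$ terms. Add the equation saying that $n$ is the sum of their copies of $x$. This gives a certificate. Assume from now on that $\nu$ is nonstandard.

*Finitely many kinds of terms.* Let $M_1$ be any elementary extension of $M$, and let $j\le\nu$ be a nonstandard element of $M_1$. By induction, $(\eta,p[x\leftarrow x_j])$ has a certificate $(\mathcal S,N_1,a_1)$ over $M_1$. Variants over $M_1$ are also variants over $M$. So this is a certificate for $(\exists x.\eta,\,p)$ over $M$.

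Associate with it the following formula, which has parameters in $M$:

$$\vartheta(i):\quad\text{for every prime }\pi\text{, some }\pi\text{-variant }b\text{ of }a_1\text{ over }M\text{ has }b(x)=x_i .$$

Every variant over $M_1$ keeps the value $x_j\in M_1$. Thus (C3) shows that $\vartheta(j)$ holds in $N_1$, and hence in $M_1$.

We have shown that no elementary extension of $M$ contains an element $j\le\nu$ that exceeds all standard numbers and falsifies all the formulas $\vartheta$ arising in this way. By compactness, there are a standard $k$ and finitely many such formulas $\vartheta_1,\dots,\vartheta_e$ with

$$M\models\forall i.\ \big(k<i\le\nu\ \to\ \vartheta_1(i)\vee\dots\vee\vartheta_e(i)\big).\tag{4}$$

Here $e\ge1$, because $k<\nu$.

*The certificate.* Join the following certificates, treating $x$ as private in each:

- one certificate over $M$ for each of $x_1,\dots,x_k$, with $x$ renamed $y_1,\dots,y_k$;
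- three copies of the certificate belonging to each $\vartheta_l$.

Let $A$ consist of the $3e$ copies of $x$ in the second group. Add a variable $n'$ with value $a(n')=\sum_{k<i\le\nu}x_i\in M$, and add the constraints

$$n=y_1+\dots+y_k+n',\qquad n'\in\langle A\rangle .$$

Since $a(n')\in M$, statement (3) continues to apply to conditions 1 and 2 of Definition 4 and to the old cone constraints, provided we keep the value of $n'$.

(C1) holds because, in any solution in $\mathbb N$, each $y_i$ and each member of $A$ satisfies $\eta$.

For (C2), a member of $A$ has a value $x_j>0$ with $j$ nonstandard. For each standard $c$ we have $(c+1)x_j\le x_{k+1}+\dots+x_{k+c+1}\le a(n')$. Hence $x_j\ll a(n')$.

For (C3), let $\pi$ be a prime of the common model $N$, and let $|F|\le2$. Since $a(n')$ is the sum of the $x_i$ with $k<i\le\nu$, some such $i\in N$ satisfies $v_\pi(x_i)\le v_\pi(a(n'))$. By (4), some $\vartheta_l(i)$ holds in $N$.

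One of the three copies belonging to $\vartheta_l$ has no private variable in $F$. In that copy, choose a $\pi$-variant that gives its copy of $x$ the value $x_i$. In every other component, use (C3) to choose a $\pi$-variant that agrees with $a$ on the variables of $F$. The combined assignment satisfies condition 3 for the new cone constraint, by the choice of $i$. By (3) it is a $\pi$-variant of $a$, and it agrees with $a$ on $F$. ∎

## B Proof of Lemma 3

Let $(\mathcal S,N,a)$ be a certificate. We identify each variable with its value under $a$. Let $V$ be the $\mathbb Q$-span of 1 and the variables, inside the ordered fraction field of $N$. Every variant preserves all $\mathbb Q$-linear relations among 1 and the variables.

Let $X$ be the union of the sets $A$ in the cone constraints. We call its elements *generators*. We will construct a linear map $t:V\to\mathbb Q$, with $t(1)=1$, whose values solve $\mathcal S$.

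### B.1 Implied divisibilities

For $d\in X$, let $D(d)$ be the least subspace of $V$ that contains $d$ and has the following property: for every cone constraint $n\in\langle A\rangle$, if it contains $A$ then it contains $n$. We claim that

$$u\in D(d)\ \text{ and }\ |u|\le kd\ \text{ for some standard }k\quad\Longrightarrow\quad u\in\mathbb Qd.\tag{5}$$

The space $D(d)$ is spanned by a sequence $d,n_1,\dots,n_l$, where each $n_i\in\langle A_i\rangle$ is a cone constraint and $A_i$ lies in the span of $d,n_1,\dots,n_{i-1}$.

There is a standard $c\ge1$ such that, for every prime $\pi$ of $N$ and every $\pi$-variant $b$,

$$v_\pi(b(d))\le v_\pi(c\,b(n_i))\qquad\text{for all }i.$$

To see this, suppose that $c$ works for the indices below $i$. Choose $c'\ge1$ so that each $c'x$, for $x\in A_i$, is an integer combination of $d,n_1,\dots,n_{i-1}$. Then $v_\pi(cc'b(x))\ge v_\pi(b(d))$ for all $x\in A_i$. By condition 3 of Definition 4, the constant $cc'$ works up to index $i$.

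By (C3), for each $\pi$ and $i$ we may choose $b$ to agree with $a$ on $d$ and $n_i$. Thus $v_\pi(d)\le v_\pi(cn_i)$ for all primes $\pi$ of $N$, and so $d\mid cn_i$ in $N$.

It follows that each $u\in D(d)$ satisfies $c''u=qd$ for some standard $c''\ge1$ and some $q\in N^\pm$. If $|u|\le kd$, then $|q|\le c''k$, so $q$ is standard. This proves (5).

### B.2 A basis

For nonzero $u'\in V$, consider the subspace $\{u\in V:|u|\le k|u'|\text{ for some standard }k\}$. These subspaces form a finite chain $W_0\subset W_1\subset\cdots$ ending in $V$. We have $W_0=\mathbb Q$, because every element of $V$ has a nonzero standard multiple in $N^\pm$.

The variables in $W_i\setminus W_{i-1}$ are positive, so no nontrivial nonnegative combination of them lies in $W_{i-1}$. By Gordan's theorem of the alternative, some nonzero rational linear form on $W_i$ vanishes on $W_{i-1}$ and is positive on these variables. Extend a basis of $W_{i-1}$ to a basis of the kernel of this form, and then append a vector on which the form equals 1.

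Starting from $e_0=1$, this gives a basis $e_0,e_1,\dots$ of $V$. Let $V_k$ be the span of $e_0,\dots,e_k$. The *level* of $u$ is the least $k$ with $u\in V_k$. The basis has three properties.

- Every nonzero variable has a positive leading coordinate, by construction.
- In a cone constraint $n\in\langle A\rangle$, the level of $n$ exceeds the levels of all members of $A$, by (C2).
- If $d\in X$ has level $k$, then $D(d)\cap V_k=\mathbb Qd$, by (5).

For each generator $d$ of level $k+1$, fix two linear maps:

- $\rho_d:V\to V_k$, equal to the identity on $V_k$, zero on $D(d)$, and nonzero at every element of $X\setminus D(d)$;
- $\sigma_d:V\to\mathbb Q$, zero on $V_k$, with $\sigma_d(d)=1$, and nonzero at every element of $X\cap D(d)$.

These maps exist. By the third property, the equality requirements define nonempty affine spaces of maps. The value $\rho_d(x)$ is forced only if $x\in V_k+D(d)$, and it is then nonzero when $x\notin D(d)$. The value $\sigma_d(x)$ is forced only if $x\in V_{k+1}$, and it is then nonzero when $x\in X\cap D(d)$. So the remaining requirements exclude finitely many proper affine subspaces, which cannot cover an affine space over $\mathbb Q$.

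Let $U$ be the finite set of all the nonzero vectors $\rho_d(x)$ with $x\in X\setminus D(d)$.

### B.3 From local to global solutions

From now on all primes are standard. Call a linear map $\lambda:V\to\mathbb Q$ with $\lambda(1)=1$ *$\pi$-good* if

- it is $\pi$-integral on the variables and nonzero on the generators;
- $\min_{x\in A}v_\pi(\lambda x)\le v_\pi(\lambda n)$ for every cone constraint $n\in\langle A\rangle$.

Goodness is preserved by small $\pi$-adic perturbations of the values $\lambda e_1,\lambda e_2,\dots$, since these do not change the valuations of the nonzero numbers $\lambda x$.

A $\pi$-good map exists for each $\pi$. Indeed, by (C3), some assignment in $N$ satisfies conditions 2 and 3 of Definition 4 and a finite basis of the integer relations among 1 and the variables. The existence of such an assignment is a sentence about addition and comparison of $\pi$-adic valuations. Since $N\models T$, this sentence is true in $\mathbb N$. A witness in $\mathbb N$ induces a good map.

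We define $t$ on $V_0,V_1,\dots$ in turn, maintaining two conditions.

- **(I1)** For every prime $\pi$, the map $t$ extends to a $\pi$-good map on $V$.
- **(I2)** Where it is defined, $t$ is nonzero on $U$ and positive on the nonzero variables. It also satisfies $t(n)\ge\max_{x\in A}t(x)^2$ for each cone constraint $n\in\langle A\rangle$.

Both hold on $V_0$. Suppose that $t$ is defined on $V_k$. Let $S$ be the finite set of primes that are at most $|X|$, or that divide the numerator or denominator of a nonzero number among the following:

- the coordinates of the variables;
- $t(e_i)$ for $i\le k$, and $t(x)$ for $x\in X\cap V_k$;
- $t(\rho_dz)$ and $\sigma_d(z)$, for variables $z$ and generators $d$ of level $k+1$.

For each $\pi\in S$, take a good extension $\lambda_\pi$ from (I1). By the Chinese remainder theorem, there are arbitrarily large rationals $\tau$ that are $\pi$-integral for every $\pi\notin S$ and as close as we wish to $\lambda_\pi(e_{k+1})$, $\pi$-adically, for every $\pi\in S$.

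Put $t(e_{k+1})=\tau$. For large $\tau$, condition (I2) holds by the first two properties of the basis. Condition (I1) holds for $\pi\in S$ by perturbation. For $\pi\notin S$, all variables in $V_{k+1}$ have $\pi$-integral values, and there are two cases.

*Case 1: $t(d)$ is a $\pi$-adic unit for every generator $d$ of level $k+1$.* Then all generators in $V_{k+1}$ are sent to units. Choose integer values for $e_{k+2},e_{k+3},\dots$ in turn, so that the remaining generators are also sent to units. This is possible because each generator excludes one residue modulo $\pi$ at its own level, and $\pi>|X|$. The resulting map is good.

*Case 2: $v_\pi(t(d))>0$ for some generator $d$ of level $k+1$.* Put

$$\lambda(u)=t(\rho_du)+t(d)\,\sigma_d(u).$$

This map agrees with $t$ on $V_k$ and at $d$, hence on $V_{k+1}$. It is $\pi$-integral on the variables. By (I2) and the choice of $S$:

- generators outside $D(d)$ are sent to units;
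- generators in $D(d)$ receive valuation exactly $v_\pi(t(d))$, which is finite;
- all variables in $D(d)$ receive valuation at least $v_\pi(t(d))$.

Consider a cone constraint $n\in\langle A\rangle$. Either $A$ has a member outside $D(d)$, which is sent to a unit, or $A\cup\{n\}\subseteq D(d)$. In both cases the required inequality holds, so $\lambda$ is good.

When $t$ is defined on all of $V$, it is good at every prime. Its values on the variables are therefore natural numbers, and $\gcd t(A)$ divides $t(n)$ for every cone constraint. By the classical bound for the Frobenius problem, every multiple of $\gcd t(A)$ that is at least $(\max t(A))^2$ is an $\mathbb N$-linear combination of $t(A)$. So the cone constraints hold. The equations hold by linearity. ∎

## C Proof of Lemma 5

*"If" direction.* In a model of $\varphi'$, every edge $(t,t')$ satisfies $t\to^*t'$. So a model of $\varphi'$ and $\chi[\varphi']$ satisfies $\varphi$ and $\chi$, and is a countermodel.

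*"Only if" direction.* Take a countermodel $(s,h)$ and a complete unfolding of $\varphi$ that witnesses $s,h\models\varphi$. Call a cell *raw* if a block atom of this unfolding covers it.

Choose $G$ larger than the values of all terms of the $\psi_i$ and larger than $x+1$ for every $x\in\operatorname{dom}h$. Overwrite every raw cell with $(G,\dots,G)$. The formula $\varphi$ still holds, with the same unfolding.

Suppose that the new heap satisfied some $\psi_i$. A raw cell could match neither a points-to atom of $\psi_i$ nor a chunk header. So all raw cells would be covered by block atoms, and the original heap would satisfy $\psi_i$ too. Hence the new heap, which we again call $h$, is a countermodel. After extending $s$, it satisfies some pattern $\chi$.

Now refine $\varphi$ along the fixed unfolding. Any address in $\operatorname{dom}h$ can be made the address of a points-to atom in at most $r+1$ steps. Each step isolates the chunk containing the address and so descends to an earlier predicate, and a final step may cut a block. Do this for every value of a term of $\Gamma_\chi$ that lies in $\operatorname{dom}h$. We obtain a refinement $\varphi'$ that holds in $h$ under an extension of $s$.

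The translations of the atoms $h(z)=\vec w$ are true. Consider an atom $x\to^*z$ of $\chi$ with $x\ne z$. Both $x$ and $z$ lie in $\operatorname{dom}h$, so both are addresses of points-to atoms of $\varphi'$. It suffices to prove the following claim.

*If $y\ne z$ starts a nonempty atom $a$ of $\varphi'$ and $y\to^*z$, then an edge leads from $y$ to some $y'>y$ that starts a nonempty atom and satisfies $y'\to^*z$.*

The cell $y$ is not raw, since its $\to$-successor lies in $\operatorname{dom}h$. So $a$ is a points-to atom of $\varphi$, an unfolded chunk header, or a predicate atom. Let $y'$ be the target of its edge.

For a points-to atom or a header, we have $y\to y'$, and $y'>y$ because $z$ is reachable from $y$. For a predicate atom, the path from $y$ runs through its chunk starts to its end $y'$. It does not meet $z$ earlier, because $z$ belongs to another atom. In all cases $y'\to^*z$, and so $y'\in\operatorname{dom}h$.

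If $a$ is a points-to atom of $\varphi$, then $y'$ is the value of a term of $\Gamma_\chi$, and thus starts an atom. Otherwise $[y,y')$ is a chunk or a list, and is a union of intervals of atoms of $\varphi'$. The atom containing $y'$ must then start at $y'$. ∎

## D Proof of Lemma 8

We use induction on $d$, simultaneously for all $R$ and all lengths of states. The notations $I$, $\forall k\in I$, $k^2$ and $c[k]$ abbreviate the formulas of Lemma 7. They always use the first three entries of the state called $\mathbf s$.

### D.1 The ordinal $\omega$

Let $R^\circ(\mathbf s,\mathbf s')$ be

$$
\mathbf s=\mathbf s'\ \vee\ \exists c.\ R(\mathbf s,c[2])\wedge c[K]=\mathbf s'\wedge\forall k\in I.\ \big(c[k]=c[k^2]\vee R(c[k],c[k^2])\big).
$$

Soundness follows from Lemma 7, since $\mathbf s$ is ruled.

An $\omega$-short sequence starting with $n$ has length at most $n+2$. Store $\mathbf s_1,\dots,\mathbf s_L$ at the positions $K_0,\dots,K_{n+1}$, repeating the last state as needed. For a given largest entry there are only finitely many such tables. So the component $\mu$ of a suitable code is bounded by a nondecreasing function of that entry. This function serves as $f_\sigma$.

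### D.2 From $\alpha$ to $\omega^\alpha$

Assume that every C-formula on states has an $\alpha$-closure. We cut a run into a tree of subruns, and apply this assumption to the branches of the tree.

A *node* is a tuple $\mathbf b=(\mathbf s,\mathbf e,q,c)$ consisting of a start state, an end state, a number and a code. A node is itself a state, and it is ruled exactly when $\mathbf s$ is. Its *children* are the nodes $c[k]=(\mathbf s^k,\mathbf e^k,q^k,c^k)$ for $k\in I$, where superscripts are indices. Define

$$
\begin{aligned}
\mathrm{Leaf}(\mathbf b)\triangleq{}&\mathbf s=\mathbf e\vee R(\mathbf s,\mathbf e),\\
\mathrm{Split}(\mathbf b)\triangleq{}&R(\mathbf s,\mathbf s^2)\wedge\forall k\in I.\ \Big(2\le q^k<q\ \wedge\ q^k\mid q\\
&\qquad\wedge\big((k^2=K\wedge\mathbf e^k=\mathbf e)\vee(k^2<K\wedge\mathbf e^k=\mathbf s^{k^2})\big)\Big),\\
Q_x(\mathbf b,\mathbf b')\triangleq{}&\mathrm{Split}(\mathbf b)\wedge\exists k\in I.\ \big(\mathbf b'=c[k]\wedge\forall k'\in I.\ (k'=k\vee q^{k'}\mid x)\big).
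\end{aligned}
$$

Thus $\mathrm{Split}$ cuts a subrun into one step followed by consecutive subruns. The relation $Q_x$, with the extra parameter $x$, may enter a child only if the numbers of all its siblings divide $x$.

Let $Q_x^\circ$ be an $\alpha$-closure of $Q_x$, and put

$$
R^\circ(\mathbf s,\mathbf s')\triangleq\exists q,c.\ \mathrm{Cop}\Big(q;\ x.\ \exists\mathbf b.\ Q_x^\circ\big((\mathbf s,\mathbf s',q,c),\mathbf b\big)\wedge\mathrm{Leaf}(\mathbf b)\Big).
$$

*Soundness.* Suppose that $R^\circ(\mathbf s,\mathbf s')$ holds with root $\mathbf b_0=(\mathbf s,\mathbf s',q,c)$, that all states reachable from $\mathbf s$ are ruled, and that $\mathbf s'$ is not reachable.

Call a node *faulty* if its start is reachable from $\mathbf s$ and its end is not. A faulty node is ruled, so all the abbreviations have their intended meaning at it. A faulty node does not satisfy $\mathrm{Leaf}$.

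The root is faulty. If a faulty node satisfies $\mathrm{Split}$, the start of its first child is reachable and the end of its last child is not. So one of its children is faulty, and that child has a smaller number $q$. We thus obtain a finite path $\mathbf b_0,\dots,\mathbf b_j$ of faulty nodes such that $\mathrm{Split}$ holds at $\mathbf b_0,\dots,\mathbf b_{j-1}$ and fails at $\mathbf b_j$.

The number of $\mathbf b_j$ is at least 2. Let $\pi$ be one of its prime factors. Then $\pi$ divides the numbers of all the $\mathbf b_i$. By the meaning of $\mathrm{Cop}$, there are $x$ and $\mathbf b$ with

$$\pi\nmid x,\qquad Q_x^\circ(\mathbf b_0,\mathbf b),\qquad\mathrm{Leaf}(\mathbf b).$$

For $i<j$, a $Q_x$-step from $\mathbf b_i$ can only enter $\mathbf b_{i+1}$. Otherwise the number of $\mathbf b_{i+1}$, and hence $\pi$, would divide $x$. There is no $Q_x$-step from $\mathbf b_j$. So every node $Q_x$-reachable from the root is one of the $\mathbf b_i$, and is ruled.

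The soundness of $Q_x^\circ$ now applies and shows that $\mathbf b$ is one of the $\mathbf b_i$. This contradicts $\mathrm{Leaf}(\mathbf b)$.

*Completeness.* Let the run $\mathbf s_0,\dots,\mathbf s_L$ have an $\omega^\alpha$-short clock sequence $\sigma$. We build a tree of subruns labelled by ordinals, in which a subrun labelled $\beta$ has an $\omega^\beta$-short clock sequence. The root is the whole run, with label $\alpha$. Subruns with at most one step are leaves.

Consider a subrun with at least two steps, label $\beta$ and first clock $n$. Then $\beta>0$, and $\omega^\beta[n]$ is either $\omega^{\beta[n]}(n+1)$ or $\omega^{\beta[n]}$. The operation $[\,\cdot\,]$ acts on the last term of a Cantor normal form. So the rest of the subrun, after its first step, splits into $n+1$ consecutive, possibly empty, subruns with $\omega^{\beta[n]}$-short clock sequences. These are its children, with label $\beta[n]$.

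The tree is finite, and its shape can be chosen depending on $\sigma$ alone. Along each branch, the first clocks of the internal subruns form an $\alpha$-short sequence $\tau$.

Assign distinct primes to the leaves. Turn each subrun into a node, from the leaves upwards. Its number $q$ is the product of the primes of the leaves in its subtree. Its code is the lexicographically least code of its children, or $(0,0)$ at a leaf. Internal nodes have at least two children, since clocks are at least 1, so the numbers strictly decrease downwards.

Let an internal node start at $\mathbf s_i$. Its code and all its proper descendants are determined by $\sigma$ and $\mathbf s_{i+1},\dots,\mathbf s_L$. Their entries are therefore at most $g(z_i)$, for a nondecreasing function $g$ that depends only on $\sigma$.

Let $f_\sigma$ be the maximum of $g$ and the finitely many functions $f_\tau\circ g$, where $f_\tau$ comes from the completeness of $Q_x^\circ$. The functions $f_\tau$ do not depend on $x$. Assume that the run is $f_\sigma$-spread. Then every internal node has scale large enough to read its code, and so it satisfies $\mathrm{Split}$.

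Let $q$ be the number of the root, let $\pi\mid q$ be prime, and put $x=q/\pi$. The branch to the leaf carrying $\pi$ is a $Q_x$-run, because the numbers of all siblings along it divide $x$. This run is $f_\tau$-spread by the choice of $f_\sigma$. Hence $Q_x^\circ$ relates the root to that leaf, which satisfies $\mathrm{Leaf}$. Since $\pi\nmid x$ and $\pi$ was arbitrary, $R^\circ(\mathbf s_0,\mathbf s_L)$ holds.

*Size.* Each of the $d$ induction steps makes one recursive call, on a formula $Q_x$ of size polynomial in that of $R$. It inserts the result into a formula that is otherwise of polynomial size. So the whole construction takes elementary time. ∎
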